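# A Short Proof for Random-Order Stochastic Virtual Circuit Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study routing in a directed graph with $n$ vertices and $m$ edges. Requests arrive in uniformly random order, and their edge loads are $[0,1]$-valued random variables with known joint distribution. Thắng (ISAAC 2019) analysed a greedy algorithm with restart for this problem, using a configuration LP and a probability inequality derived from regret minimization.

We give a proof that rests on one inequality for the function $x^p$ and the triangle inequality. For all $p\ge1$ and $\lambda>0$, the algorithm with smoothing parameter $\lambda$ has expected $\ell_p$-cost at most $2e^{\lambda}\,\mathrm{OPT}+2p(m^{1/p}-1)/\lambda$. This yields the bound of Thắng's main theorem for every value of its parameter $\kappa$. For $\kappa>1$ the algorithm is run with $\kappa$ replaced by $1$, and we show that the bound can fail otherwise. It also yields the competitive ratio $O(\log n/\log\log n)$ for congestion, in graphs without parallel edges, when the optimum is at least $1$.

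**Keywords and phrases** Online Algorithms, Random Order, Congestion Minimization

## 1 Introduction

A network operator often has to fix the route of a connection before knowing how much traffic it will carry or which connections will follow. The goal is to keep every link lightly loaded despite both kinds of uncertainty.

**Stochastic Virtual Circuit Routing (SVCR).** Let $G$ be a directed graph with $n\ge3$ vertices and $m$ edges. We exclude parallel edges, only so that $\log m=O(\log n)$. Logarithms are natural. Each of $k$ requests needs a simple path from its origin to its destination. Request $i$ puts a random load $X_{i,h}\in[0,1]$ on every edge $h$ of its path. We write $X$ for the family of all these variables, and $\boldsymbol\ell(i,P)\in[0,1]^m$ for the load vector of request $i$ on path $P$.

The requests arrive in a uniformly random order, independent of $X$, and each is routed irrevocably on arrival. The algorithm is *non-adaptive*: it knows the joint distribution of the loads of the requests seen so far, but not their values. The loads may be arbitrarily correlated. Let $\boldsymbol L$ be the algorithm's final load vector, and let $\mathrm{OPT}_p$ be the least expected $\ell_p$-norm of the load vector of a fixed routing. The case $p=\infty$ is the *congestion*.

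The main theorem of Thắng [10, Theorem 5] states that, for $p>1$ and $\kappa>0$, a greedy algorithm with smoothing parameter $\lambda=\frac\kappa4\log\log n$ satisfies

$$
\mathbb E\|\boldsymbol L\|_p\le 2e^{2\kappa}(\log n)^{1/4}\,\mathrm{OPT}_p+\frac{4e^\kappa\,p(m^{1/p}-1)}{\frac\kappa4\log\log n}. \tag{1}
$$

The choice $\kappa=1$ gives the ratio $O(\log n/\log\log n)$ for congestion when $\mathrm{OPT}_\infty\ge1$.

### 1.1 Our Contribution and Approach

We prove that the same algorithm satisfies, for all $p\ge1$ and $\lambda>0$,

$$
\mathbb E\|\boldsymbol L\|_p\le 2e^{\lambda}\,\mathrm{OPT}_p+\frac{2p(m^{1/p}-1)}{\lambda}. \tag{2}
$$

The entire argument is Lemma 1 and Theorem 2. The lemma says that, once all coordinates are at least $p/\lambda$, adding a bounded random vector costs no more than adding $e^\lambda$ times its mean. The mean of the next request's optimal load is at most $2/k$ times the total optimal load, so the triangle inequality bounds each greedy step.

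For $\kappa\le1$, which includes the value used for congestion, (2) implies (1) with smaller constants. For $\kappa>1$ we obtain (1) by running the algorithm with $\kappa=1$. Some such change is necessary: the remark ending Section 3 shows that (1) can fail for the original parameter when $\kappa>1$.

**Comparison with earlier proofs.** The proof in [10] fits a dual solution to a configuration LP. It imports from Molinaro [8] the gradient properties of a smoothed norm and a correlation inequality, which in turn rests on a regret bound and on Hoeffding's comparison lemma.

The simplest earlier argument we know is that of Im, Kumar, Li, Petety and Purohit [6, Section 3], for makespan with deterministic jobs. It already avoids LPs and regret bounds, and our averaging over the unseen requests is theirs. They linearize a softmax potential. This requires computing its gradient, showing that the gradient has unit dual norm and changes slowly, and comparing increments with their linearizations in both directions. Adapting this to (1) calls for the corresponding gradient facts for the smoothed $\ell_p$-norm.

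We instead take the expectation first, one coordinate at a time. This removes gradients, dual norms and the linearized process, and it covers all $p$, paths and correlated loads at once. The multiplicative loss is $e^\lambda$, where theirs is $e^{2\lambda}$.

### 1.2 Further Related Works

The shifted norm and the greedy rule are due to Molinaro [8], and the restart goes back to Gupta and Molinaro [5]. Lemma 1 is a $p$-th power analogue of the step $\mathbb E e^{\lambda Y}\le\exp((e^\lambda-1)\mathbb EY)$ in the Chernoff bound. Shifted powers are a classical tool for moment estimates [7], and [8, Lemma 3.2] is a related inequality for sums, proved through regret.

For deterministic loads, randomized rounding gives an offline $O(\log n/\log\log n)$-approximation [9], which is optimal under a complexity assumption [3]. Under adversarial arrivals the optimal ratio is $\Theta(\log n)$ [1]. Eberle et al. [4] treat stochastic requests offline and in adversarial order. For deterministic jobs that each load a single machine, better random-order ratios are now known; see Ayvazo and Cohen [2] and the references there. Those results do not address paths or random loads.

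## 2 Preliminaries

Fix $p\ge1$ and $\lambda>0$, and put $a=p/\lambda$. Inequalities between vectors are coordinatewise. Recall that $\boldsymbol 0\le\boldsymbol u\le\boldsymbol u'$ implies $\|\boldsymbol u\|_p\le\|\boldsymbol u'\|_p$.

▶ **Lemma 1.** *Let $\boldsymbol w\ge a\boldsymbol 1$ be a fixed vector and $\boldsymbol V$ a random vector in $[0,1]^m$. Then*

$$
\mathbb E\|\boldsymbol w+\boldsymbol V\|_p\le\big(\mathbb E\|\boldsymbol w+\boldsymbol V\|_p^p\big)^{1/p}\le\|\boldsymbol w+e^\lambda\,\mathbb E\boldsymbol V\|_p .
$$

**Proof.** The first inequality is Jensen's. For the second, fix a coordinate $h$ and write $x=w_h$ and $Y=V_h$. Then

$$
\mathbb E(x+Y)^p\;\le\;x^p+p(x+1)^{p-1}\,\mathbb EY\;\le\;x^p+p\,x^{p-1}e^\lambda\,\mathbb EY\;\le\;(x+e^\lambda\,\mathbb EY)^p .
$$

The three steps use the mean value theorem, the bound $(1+1/x)^{p-1}\le e^{p/x}\le e^\lambda$, and the convexity of $x^p$. Now sum over $h$. ◀

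## 3 The Competitive Ratio in the Random-Order Setting

**Algorithm.** Split the times $1,\dots,k$ in advance into two groups of size at most $\lceil k/2\rceil$. One may take the two halves, or the odd and the even times; the latter does not require knowing $k$. Each group keeps a *counter* $\boldsymbol w$, a random vector initially equal to $a\boldsymbol 1$. When request $i$ arrives, take the counter of the current group and choose a path $P$ minimizing

$$
\mathbb E_X\|\boldsymbol w+\boldsymbol\ell(i,P)\|_p ,
$$

with ties broken by a fixed order on paths. Then add $\boldsymbol\ell(i,P)$ to that counter.

This is the algorithm of [10], whose potential is $\psi_{\lambda,p}(\boldsymbol u)=\|a\boldsymbol 1+\boldsymbol u\|_p-a$. We have written out the expectation over $X$ that makes the rule non-adaptive.

### Analysis

▶ **Theorem 2.** *For all $p\ge1$ and $\lambda>0$, the algorithm satisfies (2).*

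**Proof.** Let $\boldsymbol v_i$ be the load vector of request $i$ in a fixed optimal routing, and let $\boldsymbol v=\sum_i\boldsymbol v_i$. Thus $\mathbb E_X\|\boldsymbol v\|_p=\mathrm{OPT}_p$.

Fix a time $t$, and condition on the requests that arrived at the earlier times *of its group*. This fixes their paths, so the group's counter $\boldsymbol w$ is a function of $X$ alone. The request $i$ at time $t$ is independent of $X$ and uniform among the other requests, of which there are at least $k/2$. Since loads are nonnegative, $\mathbb E_i\boldsymbol v_i\le\frac2k\boldsymbol v$ for every value of $X$. Hence the updated counter $\boldsymbol w'$ satisfies

$$
\mathbb E_i\mathbb E_X\|\boldsymbol w'\|_p
\le\mathbb E_X\mathbb E_i\|\boldsymbol w+\boldsymbol v_i\|_p
\le\mathbb E_X\Big\|\boldsymbol w+\frac{2e^\lambda}{k}\boldsymbol v\Big\|_p
\le\mathbb E_X\|\boldsymbol w\|_p+\frac{2e^\lambda}{k}\mathrm{OPT}_p. \tag{3}
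$$

These steps use the greedy rule, Lemma 1 for each fixed value of $X$, and the triangle inequality.

The two counters start with norm $am^{1/p}$ and end with sum $2a\boldsymbol 1+\boldsymbol L$. Removing the conditioning, adding (3) over all $k$ times and using the triangle inequality gives

$$
\mathbb E\|2a\boldsymbol 1+\boldsymbol L\|_p\le 2am^{1/p}+2e^\lambda\,\mathrm{OPT}_p .
$$

Finally, $\|2a\boldsymbol 1+\boldsymbol L\|_p\ge2a+\|\boldsymbol L\|_p$. This is clear if $\boldsymbol L=\boldsymbol 0$, and otherwise it follows from $\boldsymbol 1\ge\boldsymbol L/\|\boldsymbol L\|_p$. Subtracting $2a$ proves (2). ◀

If the rule is instead applied to revealed loads, (2) still holds. Apply the theorem to each realization of $X$ and average, noting that the optimum of a realization is at most $\|\boldsymbol v\|_p$.

▶ **Corollary 3.** *For all $p\ge1$ and $\kappa>0$, the algorithm with $\lambda=\frac14\min\{\kappa,1\}\log\log n$ satisfies (1).*

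**Proof.** In (2) we have $e^\lambda\le(\log n)^{1/4}$ and $2/\min\{\kappa,1\}\le4e^\kappa/\kappa$. ◀

▶ **Corollary 4.** *With $p=1+\lceil\log m\rceil$ and $\lambda=\frac14\log\log n$, the algorithm is $O(\log n/\log\log n)$-competitive for congestion on instances with $\mathrm{OPT}_\infty\ge1$.*

**Proof.** Since $m^{1/p}\le e$, we have $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. So (2) gives

$$
\mathbb E\|\boldsymbol L\|_\infty\le2e(\log n)^{1/4}\,\mathrm{OPT}_\infty+\frac{8(e-1)p}{\log\log n},
$$

and $p=O(\log n)$. ◀

**Remark (why $\kappa$ is capped).** No proof in this paper depends on this remark. The derivation of inequality (7) in [10] uses a gradient-stability factor $e^\kappa$ where the cited lemma supplies $e^\lambda$. The following variant of [8, Example 1.3] shows that, for each fixed $\kappa>1$, bound (1) can fail with $\lambda=\frac\kappa4\log\log n$.

Take vertices $c_j,x_j,y_j$ for $j\in\mathbb Z_r$. Add an edge $h_j=(x_j,y_j)$, edges from $c_j$ and $c_{j+1}$ to $x_j$, and edges from $y_j$ to $c_j$ and $c_{j+1}$. Here $n=3r$ is large. For each $j$, create $T=\lceil\log n\rceil$ requests from $c_j$ to $c_{j+1}$. Their loads are $1$ on $h_j$, $\varepsilon=e^\lambda/(2\lambda r)$ on every other $h_{j'}$, and $0$ elsewhere. Each request has two simple paths: a direct one through $h_j$, and a detour through all the other $h_{j'}$.

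As $p\to\infty$, the potential $\psi_{\lambda,p}(\boldsymbol u)$ tends to $\lambda^{-1}\log\sum_he^{\lambda u_h}$. Suppose all earlier requests of a group took detours. Then the group's loads $u_1,\dots,u_r$ on $h_1,\dots,h_r$ differ by at most $T\varepsilon=o(1/\lambda)$. The direct path raises the sum by $(e^\lambda-1)e^{\lambda u_j}$. The detour raises it by at most

$$
r(e^{\lambda\varepsilon}-1)\,e^{\lambda(u_j+T\varepsilon)}=\big(\tfrac12+o(1)\big)e^\lambda e^{\lambda u_j},
$$

which is strictly less for large $n$. For fixed $n$ there are finitely many such comparisons, so for all large enough $p$ every request takes its detour. The cost is then at least $T(r-1)\varepsilon=\Omega(T(\log n)^{\kappa/4}/\log\log n)$. Direct routing gives $\mathrm{OPT}_p\le Tr^{1/p}$, so for large $p$ the right side of (1) is only $O(T(\log n)^{1/4})$.

## 4 A Shortest-Path Algorithm for Virtual Circuit Routing

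Theorem 2 makes no claim about the time needed to minimize an expected norm over paths. When requests are independent, a slightly different rule reduces this step to a shortest-path computation.

▶ **Proposition 5.** *Suppose the vectors $(X_{i,h})_h$, for $i=1,\dots,k$, are independent. Then (2) also holds if the algorithm minimizes $\mathbb E_X\|\boldsymbol w+\boldsymbol\ell(i,P)\|_p^p$, that is, if it takes a shortest path for the nonnegative lengths $\mathbb E_X[(w_h+X_{i,h})^p-w_h^p]$.*

**Proof.** Use the norm $N(\boldsymbol w)=(\mathbb E_X\|\boldsymbol w\|_p^p)^{1/p}$, and condition as in Theorem 2. Now $\boldsymbol v_i$, viewed as random through both $i$ and $X$, is independent of $\boldsymbol w$ and has mean at most $\frac2k\mathbb E_X\boldsymbol v$. Jensen's inequality, the greedy rule and Lemma 1 give

$$
\mathbb E_iN(\boldsymbol w')\le\big(\mathbb E_i\mathbb E_X\|\boldsymbol w+\boldsymbol v_i\|_p^p\big)^{1/p}
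\le N\Big(\boldsymbol w+\frac{2e^\lambda}k\mathbb E_X\boldsymbol v\Big)
\le N(\boldsymbol w)+\frac{2e^\lambda}k\mathrm{OPT}_p .
$$

The last step uses $\|\mathbb E_X\boldsymbol v\|_p\le\mathrm{OPT}_p$. Sum over time as before, and use $\mathbb E_X\|\boldsymbol w\|_p\le N(\boldsymbol w)$ for the final counters. ◀

For integer $p$, the binomial theorem computes these lengths from the first $p$ moments of the $X_{i,h}$. For deterministic loads the two rules coincide, and we recover the offline result of [10, Theorem 7].

▶ **Corollary 6.** *Suppose each request has distinct endpoints and one deterministic positive weight, which is its load on every edge it uses. Offline, $k$ shortest-path computations give a random routing of expected congestion $O(\log n/\log\log n)\cdot\mathrm{OPT}_\infty$.*

**Proof.** Divide all weights by the largest one. The heaviest request then forces $\mathrm{OPT}_\infty\ge1$. Shuffle the requests uniformly and apply Corollary 4. ◀

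## 5 Conclusion

The guarantee for greedy routing in random order follows from two facts. A bounded random increment to a shifted $\ell_p$-norm can be replaced by a multiple of its mean, and the restart keeps that mean below $2/k$ times the optimal load. The routing structure enters the analysis only through the load vectors, so Theorem 2 holds whenever each request offers a finite set of random vectors in $[0,1]^m$.

## References

1. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.
2. O. Ayvazo and I. R. Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517.
3. J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proc. STOC*, pages 165–178, 2007.
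4. F. Eberle, A. Gupta, N. Megow, B. Moseley, and R. Zhou. Configuration balancing for stochastic requests. In *Proc. IPCO*, 2023.
5. A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 41(4):1404–1431, 2016.
6. S. Im, R. Kumar, S. Li, A. Petety, and M. Purohit. Online load and graph balancing for random order inputs. In *Proc. SPAA*, 2024. arXiv:2405.07949.
7. R. Latała. Estimation of moments of sums of independent real random variables. *Annals of Probability*, 25(3):1502–1513, 1997.
8. M. Molinaro. Online and random-order load balancing simultaneously. In *Proc. SODA*, pages 1638–1650, 2017. Numbering follows arXiv:1610.07639.
9. P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.
10. Nguyễn Kim Thắng. A competitive algorithm for random-order stochastic virtual circuit routing. In *Proc. ISAAC*, LIPIcs 149, 2019.
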